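\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathbf{c}}
\newcommand{\wc}{\xrightarrow{\mathrm{w}}}
\newcommand{\bayes}{\mathscr{B}}
\newcommand{\OT}{\mathscr{T}}
\newcommand{\mut}{\mathscr{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Consistency Proof for the Sequential Ensemble Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the Sequential Ensemble Transform (SET) of Myers, Thiery, Wang and Bui-Thanh is almost surely consistent. The proof draws two destinations for the same particle and shows that they coincide in the limit. It applies to every continuous cost and quotes no theorem from optimal transport. The original assumptions of bounded support and of regularity of the transport map are not needed. The original proof tacitly uses a tail bound on the particles. We state a weaker one explicitly and show that the theorem is false if it is simply omitted. For the quadratic cost, bounded potentials and a prior with a density, no tail bound is required.
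\end{abstract}

\section{Introduction}

Particle methods for Bayesian inverse problems reach the posterior through a sequence of intermediate distributions. At each stage the particles are re-weighted, replaced by equally weighted ones, and moved by a Markov kernel. Reich \cite{Rei13} proposed to perform the second operation by solving a discrete optimal transport problem and sending each particle to the barycentre of its destinations. The SET method of Myers, Thiery, Wang and Bui-Thanh \cite{MTWB19} is built on this step. Their main theorem \cite[Theorem 8]{MTWB19} asserts that its output almost surely converges weakly to the posterior as the number of particles grows.

Averaging reduces the spread of the particles, and the difficulty is to show that this loss vanishes in the limit. For the quadratic cost, Reich appeals to McCann's theory of monotone maps \cite{McC95}. For general costs, \cite{MTWB19} compares each barycentre with the value at the particle of the limiting optimal map $\mathbf T$. This requires regularity and growth assumptions on $\mathbf T$, together with the stability theorem for optimal couplings, which is proved in \cite[Chapter 5]{Vil09} through Kantorovich duality. Barycentric projections are also studied in \cite{OR15} for convex costs, and in \cite{Fru24} for compact spaces discretized by partitions. In the latter setting, \cite[Corollary B]{Fru24} shows that a comparison with $\mathbf T$ at the nodes requires $\mathbf T$ to be continuous almost everywhere.

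In this article, $\mathbf T$ is never evaluated at a particle. We draw two independent destinations for the same particle. Their mean distance bounds the error caused by averaging, and it tends to zero because the limiting coupling is deterministic. The device of two conditionally independent copies comes from the theory of stochastic differential equations \cite{YW71,GK96}. We also need the known fact that limits of optimal couplings are optimal, and we prove it in a few lines. For this we follow the idea of Beiglb\"ock \cite{Bei15} of alternating between two couplings along a chain (see also \cite{ELN26}), with a truncation in place of his use of the ergodic theorem. The whole proof consists of Lemma~\ref{lem.limit} and Theorems~\ref{thm.transport} and~\ref{thm.SET}.

The statement in \cite{MTWB19} needs one correction. Its proof deduces tail bounds on the \emph{particles} from the bounded support of the \emph{targets}. This deduction is not valid, and one stray particle can make the printed statement false (Remark~\ref{rem.counter}). We assume instead a uniform integrability condition that is weaker than those bounds. For targets with bounded support, it can always be met by choosing the potentials suitably outside the support, which leaves the targets unchanged (Corollary~\ref{cor.bounded}).

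Section~\ref{sec.problem} recalls the algorithm and states the assumptions. Section~\ref{sec.OT} treats one transport step. Section~\ref{sec.SET} proves the main theorem and then discusses the tail condition, and Section~\ref{sec.conclusions} concludes.

\subsection*{Notations and conventions}
The state space is $\R^d$ with its Euclidean norm. We write $\delta(u)$ for a Dirac mass, $\mu(\varphi)=\int\varphi\,d\mu$, $a\wedge b=\min(a,b)$, and $\wc$ for weak convergence. The set of couplings of $\mu$ and $\nu$ is $\mathcal P(\mu,\nu)$. A kernel $M$ is Feller if $M\varphi(u)=\int\varphi(v)\,M(u,dv)$ is continuous for every bounded continuous $\varphi$. A function $f\ge0$ is \emph{uniformly integrable} for $\{\mu^N\}$ if $\sup_N\mu^N(f\,\mathbf 1_{f>t})\to0$ as $t\to\infty$.

Only textbook probability is used, including the following fact \cite[Theorems 3.5 and 3.6]{Bil99}. Suppose that integrable real random variables $\xi_N$ converge in law to $\xi$. If they are uniformly integrable, then $\xi$ is integrable and $\E\,\xi_N\to\E\,\xi$. The converse holds when they are nonnegative.

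\section{Problem Statement}
\label{sec.problem}

Fix a continuous cost $\cost:\R^d\times\R^d\to[0,\infty)$. Continuity is implicit in \cite{MTWB19}, since the stability theorem invoked there requires it. A coupling is \emph{optimal} if it minimizes $\gamma(\cost)$ among the couplings $\gamma$ with the same marginals. For a continuous potential $\Psi:\R^d\to(0,\infty)$, the Bayes operator is given by $\bayes_\Psi(\mu)(\varphi)=\mu(\Psi\varphi)/\mu(\Psi)$.

Consider a particle approximation with positive weights and its re-weighted version,
\[
\mu^N=\sum_{i=1}^N\alpha_i\,\delta(u_i),\qquad
\nu^N=\bayes_\Psi(\mu^N)=\sum_{j=1}^N\beta_j\,\delta(u_j).
\]
The dependence of the particles and weights on $N$ is suppressed. Let $C$ minimize $\sum_{i,j}C_{ij}\,\cost(u_i,u_j)$ among nonnegative matrices with row sums $\alpha_i$ and column sums $\beta_j$. Ties are broken by any measurable rule. The discrete optimal coupling and the transport operator are
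\[
\gamma^N=\sum_{i,j}C_{ij}\,\delta(u_i,u_j),\qquad
\OT_\Psi(\mu^N)=\sum_{i}\alpha_i\,\delta(\bar u_i),\qquad
\bar u_i=\frac1{\alpha_i}\sum_jC_{ij}\,u_j .
\]

The targets $\mu_0,\dots,\mu_K$ are related by $\mu_k=\bayes_{\Psi_k}(\mu_{k-1})$, where $\Psi_k$ is continuous, positive and $\mu_{k-1}$-integrable. For each $k\ge1$, let $M_k$ be a Feller kernel leaving $\mu_k$ invariant, and let $\mut_k$ be the operation that moves the particles independently according to $M_k$. Starting from an equally weighted approximation $\mu_0^N$, the SET algorithm computes
\[
\mu_k^N=\mut_k\circ\OT_{\Psi_k}(\mu_{k-1}^N),\qquad 1\le k\le K.
\]
Our first assumption concerns a pair $(\mu,\nu)$ and is Assumption 4 of \cite{MTWB19}.

\begin{assumption}[Deterministic optimal coupling]
\label{ass.unique}
There is exactly one optimal coupling of $\mu$ and $\nu$, and it is concentrated on the graph of a measurable map $\mathbf T$.
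\end{assumption}

The second is the tail condition announced in the introduction. It holds trivially if the particles stay in a bounded set.

\begin{assumption}[Tails]
\label{ass.tails}
For $1\le k\le K$, the function $f_k(u)=(1+\|u\|)\,\Psi_k(u)$ is almost surely uniformly integrable for $\{\mu^N_{k-1}\}_{N\ge1}$.
\end{assumption}

\section{Optimal Transport}
\label{sec.OT}

Throughout this section the particles are deterministic, $\mu^N\wc\mu$ and $\nu^N\wc\nu$.

\subsection{Limits of optimal couplings}

\begin{lemma}
\label{lem.limit}
Every subsequential weak limit $\gamma$ of $\gamma^N$ is an optimal coupling of $\mu$ and $\nu$.
\end{lemma}

\begin{proof}
Clearly $\gamma\in\mathcal P(\mu,\nu)$. Any atoms $(x_1,y_1),\dots,(x_n,y_n)$ of $\gamma^N$ satisfy
\begin{equation}
\label{eq.cycle}
\sum_{r=1}^n\cost(x_r,y_r)\;\le\;\sum_{r=1}^{n-1}\cost(x_{r+1},y_r)+\cost(x_1,y_n).
\end{equation}
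Otherwise, moving a small mass $\varepsilon$ from each pair on the left to the corresponding pair on the right would lower the cost of $C$ without changing its row and column sums. Each point of the support of $\gamma$ is a limit of atoms of $\gamma^N$ along the subsequence. By continuity, \eqref{eq.cycle} therefore holds on the support of $\gamma$ as well.

Let $\pi\in\mathcal P(\mu,\nu)$. Draw $X_1\sim\mu$, then $Y_1$ given $X_1$ according to $\gamma$, then $X_2$ given $Y_1$ according to $\pi$, and so on. Since $\gamma$ and $\pi$ have the same marginals, $(X_r,Y_r)\sim\gamma$ and $(X_{r+1},Y_r)\sim\pi$ for every $r$. Applying \eqref{eq.cycle} to this chain gives, almost surely and for any $L>0$,
\[
\frac1n\sum_{r=1}^n\big(L\wedge\cost(X_r,Y_r)\big)
\;\le\;\frac1n\sum_{r=1}^{n-1}\cost(X_{r+1},Y_r)+\Big(L\wedge\frac{\cost(X_1,Y_n)}n\Big),
\]
where the last term can be truncated because the left side is at most $L$. Taking expectations,
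\[
\gamma(L\wedge\cost)\;\le\;\pi(\cost)+\E\Big[L\wedge\frac{\cost(X_1,Y_n)}n\Big].
\]
The pairs $(X_1,Y_n)$ all have marginals $\mu$ and $\nu$, so they are tight. As $\cost$ is bounded on compact sets, $\cost(X_1,Y_n)/n\to0$ in probability. Letting $n\to\infty$ and then $L\to\infty$ yields $\gamma(\cost)\le\pi(\cost)$.
\end{proof}

\subsection{Consistency}

\begin{theorem}
\label{thm.transport}
Suppose that $(\mu,\nu)$ satisfies Assumption~\ref{ass.unique} and that $u\mapsto\|u\|$ is uniformly integrable for $\{\nu^N\}$. Then $\OT_\Psi(\mu^N)\wc\nu$.
\end{theorem}

\begin{proof}
Draw a row $I$ with probabilities $\alpha_i$. Given $I$, draw two independent columns $J$ and $J'$ with probabilities $C_{Ij}/\alpha_I$. Set
\[
(U^N,V^N,W^N)=(u_I,u_J,u_{J'}).
\]
Both $(U^N,V^N)$ and $(U^N,W^N)$ have law $\gamma^N$. The triples are tight because their marginals converge. If $(U,V,W)$ is a subsequential limit in law, then $(U,V)$ and $(U,W)$ are optimal by Lemma~\ref{lem.limit}, so that $V=\mathbf T(U)=W$ almost surely. Hence $\|V^N-W^N\|\to0$ in law, and in mean by uniform integrability.

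Since $\bar u_I=\E[W^N\mid I,J]$, Jensen's inequality gives
\[
\E\|V^N-\bar u_I\|\;\le\;\E\|V^N-W^N\|\;\longrightarrow\;0 .
\]
The law of $V^N$ is $\nu^N$, which converges to $\nu$. By Slutsky's lemma, so does the law of $\bar u_I$, which is $\OT_\Psi(\mu^N)$.
\end{proof}

This contains Theorem 6 of \cite{MTWB19}. That result assumes $\limsup_N\nu^N(\|\cdot\|^p)<\infty$ for some $p>1$, which implies uniform integrability, and it also places regularity and growth conditions on $\mathbf T$.

\section{Sequential Ensemble Transform}
\label{sec.SET}

\subsection{Consistency of the algorithm}

\begin{theorem}[Consistency of SET]
\label{thm.SET}
Suppose that each pair $(\mu_{k-1},\mu_k)$ satisfies Assumption~\ref{ass.unique}, that Assumption~\ref{ass.tails} holds, and that $\mu_0^N\wc\mu_0$. Then, almost surely, $\mu_k^N\wc\mu_k$ for every $1\le k\le K$.
\end{theorem}

\begin{proof}
Assume inductively that $\mu^N_{k-1}\wc\mu_{k-1}$ almost surely. Write $\nu^N=\bayes_{\Psi_k}(\mu^N_{k-1})$ and $\bar\mu^N=\OT_{\Psi_k}(\mu^N_{k-1})$.

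Fix an outcome for which this convergence and the uniform integrability of $f_k$ both hold. If $\varphi$ is continuous and $|\varphi|\le1+\|\cdot\|$, then $|\Psi_k\varphi|\le f_k$, and therefore
\[
\nu^N(\varphi)=\frac{\mu^N_{k-1}(\Psi_k\varphi)}{\mu^N_{k-1}(\Psi_k)}
\;\longrightarrow\;\frac{\mu_{k-1}(\Psi_k\varphi)}{\mu_{k-1}(\Psi_k)}=\mu_k(\varphi)\in\R .
\]
Bounded $\varphi$ give $\nu^N\wc\mu_k$, and $\varphi=\|\cdot\|$ shows that the norm is uniformly integrable for $\{\nu^N\}$. Theorem~\ref{thm.transport} yields $\bar\mu^N\wc\mu_k$.

The mutation step is the usual Borel--Cantelli argument, as in \cite{MTWB19}. Let $\varphi$ be continuous with $|\varphi|\le1$. Given the transported particles, $\mu_k^N(\varphi)$ is an average of $N$ independent variables in $[-1,1]$, and its mean is $\bar\mu^N(M_k\varphi)$. Hoeffding's inequality \cite{Hoe63} gives the summable bound
\[
\mathbb P\big(|\mu_k^N(\varphi)-\bar\mu^N(M_k\varphi)|>\varepsilon\big)\le2e^{-N\varepsilon^2/2}.
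\]
By the Feller property and invariance, $\bar\mu^N(M_k\varphi)\to\mu_k(M_k\varphi)=\mu_k(\varphi)$ almost surely. Thus $\mu_k^N(\varphi)\to\mu_k(\varphi)$ almost surely. It remains to let $\varphi$ range over a countable dense subset of the unit ball of $C_c(\R^d)$, since such a family determines weak convergence to a probability distribution.
\end{proof}

\subsection{Bounded supports}

The proof is now complete, and we compare its hypotheses with those of \cite[Theorem 8]{MTWB19}. In place of Assumption~\ref{ass.tails}, that theorem requires regularity of the transport maps and bounded supports. Its proof then takes for granted that $\Psi_k$ is bounded and that the re-weighted particles have a bounded moment of some order $p>1$. This is the first case below. Note that the potentials are positive, so all the targets have the same support $S$.

\begin{corollary}
\label{cor.bounded}
Suppose that each pair $(\mu_{k-1},\mu_k)$ satisfies Assumption~\ref{ass.unique} and that $\mu_0^N\wc\mu_0$. The conclusion of Theorem~\ref{thm.SET} holds in each of the following cases.
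\begin{enumerate}
\item For each $k$, the potential $\Psi_k$ is bounded and, for some $p>1$, almost surely $\limsup_N\bayes_{\Psi_k}(\mu^N_{k-1})(\|\cdot\|^p)<\infty$.
\item The particles almost surely stay in a bounded set. This is automatic if $S$ is bounded, convex and contains the initial particles.
\item Each $f_k$ is bounded. If $S$ is bounded, this can always be arranged by changing the potentials outside $S$, with no restriction on the initial particles or on the Feller kernels.
\end{enumerate}
\end{corollary}

\begin{proof}
We check Assumption~\ref{ass.tails}. In the first case, if $\Psi_k\le B$, then
\[
\mu^N_{k-1}(f_k^p)\le B^p\,\bayes_{\Psi_k}(\mu^N_{k-1})\big((1+\|\cdot\|)^p\big),
\]
which is bounded in $N$. In the other two cases $f_k$ is bounded on the particles.

For the additional claim in the second case, barycentres stay in $S$ by convexity. With $\varphi=1\wedge\operatorname{dist}(\cdot,S)$, the function $M_k\varphi$ is continuous and nonnegative, and $\mu_k(M_k\varphi)=\mu_k(\varphi)=0$. It therefore vanishes on $S$, so mutations also stay in $S$ almost surely. In the third case, replace $\Psi_k(u)$ by $\Psi_k(u)\wedge\big(\max_Sf_k/(1+\|u\|)\big)$. This function is continuous, positive and equal to $\Psi_k$ on $S$, so the targets are unchanged.
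\end{proof}

\begin{remark}
\label{rem.counter}
Bounded supports alone are not sufficient. Take $d=K=1$, the quadratic cost, $\mu_0$ uniform on $[0,1]$, $\Psi_1(u)=\max(1,u)$ and $M_1(u,\cdot)=\delta(u)$. Then $\mu_1=\mu_0$ and $\mathbf T$ is the identity. With $u_i=i/N$ for $i<N$ and $u_N=N^3$, we have $\mu_0^N\wc\mu_0$, so every printed hypothesis of \cite[Theorem 8]{MTWB19} holds. However, $\sum_{j<N}\beta_j\le N^{-2}$, which forces $C_{iN}\ge N^{-1}-N^{-2}$ for every $i$. Hence $\bar u_i\ge N^3-N^2$ for every $i$, and all the mass of $\mu_1^N$ escapes to infinity.
\end{remark}

\subsection{Quadratic cost}

In the most common setting, a variant of the proof of Theorem~\ref{thm.transport} dispenses with both assumptions. It covers, for example, a nondegenerate Gaussian prior with a continuous forward map, Gaussian noise and fixed temperatures. We use Reich's observation that averaging preserves monotonicity \cite[Lemma 1]{Rei13}, and we reprove the classical fact that a monotone set is single-valued almost everywhere (see \cite{AA99}). Related results for the underlying monotone maps appear in \cite{Seg22}.

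\begin{prop}
\label{prop.quadratic}
Let $\cost(u,v)=\|u-v\|^2$. Suppose that $\mu_0$ has a Lebesgue density, that the potentials $\Psi_k$ are bounded, and that $\mu_0^N\wc\mu_0$. Then, almost surely, $\mu_k^N\wc\mu_k$ for every $1\le k\le K$.
\end{prop}

\begin{proof}
Re-weighting by a bounded continuous potential preserves weak convergence, every target has a density, and the mutation step is unchanged. It thus suffices to prove $\OT_\Psi(\mu^N)\wc\nu$ in the setting of Section~\ref{sec.OT} when $\mu$ has a density. Keep $U^N=u_I$ and $V^N=u_J$, but now set
\[
W^N=V^N+\frac{\bar u_I-V^N}{1+\|\bar u_I-V^N\|}.
\]
The triples $(U^N,V^N,W^N)$ are tight. Let $(U,V,W)$ be a subsequential limit in law, with support $\Gamma$.

For $n=2$, inequality \eqref{eq.cycle} reads $\langle x-x',y-y'\rangle\ge0$ for atoms $(x,y)$ and $(x',y')$ of $\gamma^N$. This inequality is affine in $y$ and in $y'$, and $W^N$ is a convex combination of the points $u_j$ with $C_{Ij}>0$. Passing to the limit, any $(x,v,w),(x',v',w')\in\Gamma$ satisfy
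\begin{equation}
\label{eq.monotone}
\langle x-x',y-y'\rangle\ge0\qquad\text{for } y\in\{v,w\},\ y'\in\{v',w'\}.
\end{equation}
Fix a coordinate $\ell$, and let $A$ be the $\sigma$-compact set of those $x$ for which some $(x,v,w)\in\Gamma$ has $v_\ell\ne w_\ell$. Attach to each $x\in A$ one such open interval with endpoints $v_\ell$ and $w_\ell$. By \eqref{eq.monotone}, distinct points on a line parallel to the $\ell$-th axis receive disjoint intervals. Each such line therefore meets $A$ in a countable set, and $\mu(A)=0$ by Fubini's theorem. Consequently $V=W$ almost surely. It follows that $W^N-V^N$, and hence $\bar u_I-V^N$, tends to zero in probability. Slutsky's lemma concludes as before.
\end{proof}

\section{Conclusions}
\label{sec.conclusions}

The consistency of the SET method rests on two elementary facts. Limits of discrete optimal couplings are optimal, and two destinations of the same particle must merge when the optimal coupling is deterministic. Neither fact involves dual potentials or regularity of the transport map. Like the original argument, ours treats fixed potentials and kernels and gives no rate of convergence.

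\end{document}
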